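# A NECESSARY AND SUFFICIENT CONDITION FOR THE CONVERGENCE OF KESTEN'S PROCEDURE ON THE LINE AND IN SMOOTH CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** In Kesten's procedure [6] for approximating a point $\theta$, the gain $b_n$ moves from $a_k$ to $a_{k+1}$ only when the process reverses its direction. Kesten proved convergence on the line when the errors $Y_n$ have bounded variance, $\sum a_k^2<\infty$, and near $\theta$ a step in either direction has probability bounded away from zero. He showed that this last, nondegeneracy, condition cannot simply be omitted. We determine what can replace it.

Keep his conditions on the mean step. Let $a_k$ decrease to zero with $\sum a_k=\infty$, and let the errors be martingale differences with a bounded conditional moment of some order $q>1$. If $\sum a_k^p<\infty$ for some $p$, however large, then, up to a null set, $X_n\to\theta$ *if and only if* $b_nY_n\to0$. If the errors are bounded near $\theta$, then $X_n\to\theta$ with probability one as soon as $a_k\log k\to0$. Neither of these two conditions on the gains can be weakened.

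Both results hold in Hilbert space, for any initial gain, when the mean step follows the negative gradient of a smooth convex function with a well-separated minimum at $\theta$ and satisfies the drift and growth conditions of Section 2. The second result fails in the plane for a field which is not a gradient.

**2. Statement of the theorem.** As in [6], we use the formulation of Dvoretzky [4]. Let $H$ be a real separable Hilbert space and $\{\mathcal F_n\}$ a filtration. Write $E_n$, $P_n$ for conditional expectation and probability given $\mathcal F_n$. Let $X_1$, $T_n$, $Y_n$ take values in $H$ and be measurable with respect to $\mathcal F_1$, $\mathcal F_n$, $\mathcal F_{n+1}$, respectively. Put

$$X_{n+1}=T_n+b_nY_n,\qquad b_n=a_{t(n)},\qquad \Delta_n=X_{n+1}-X_n,\tag{1}$$

$$t(1)=1,\quad t(2)=2,\quad t(n+1)=t(n)+1\{\langle\Delta_n,\Delta_{n-1}\rangle\le0\}\quad(n\ge2).\tag{2}$$

An increase of $t$ is called a *reversal*. The inner product form of the rule is due to Delyon and Juditsky [3]. We always assume

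$$a_k\ge a_{k+1}>0,\qquad a_k\to0,\qquad \sum a_k=\infty.\tag{3}$$

Note that $b_n\ge a_n$, and that $\sum a_k^p<\infty$ implies $a_k\log k\to0$.

Let $V:H\to[0,\infty)$ be convex and differentiable, with $V(\theta)=0$ and $V(x)\to\infty$ as $|x|\to\infty$. Put $V_n=V(X_n)$, $g_n=\nabla V(X_n)$ and $D_n=|T_n-X_n|$. Assume that for constants $1<q\le2$ and $L$, and some $\mathcal F_n$-measurable $\sigma_n\ge1$,

$$|\nabla V(x)-\nabla V(y)|\le L|x-y|^{q-1},\tag{4}$$

$$E_nY_n=0,\qquad E_n|Y_n|^q\le\sigma_n^q\le L(1+V_n).\tag{5}$$

Assume that for every $\delta>0$ there are constants $\rho>0$ and $N$ such that

$$V(T_n)\le\max(\delta,\;V_n-\rho b_n\sigma_n^q)\qquad\text{when }t(n)\ge N,\tag{6}$$

$$T_n=X_n-D_n\frac{g_n}{|g_n|}\quad\text{and}\quad D_n\ge\rho b_n\sigma_n\qquad\text{when }n\ge N,\ V_n\ge\delta.\tag{7}$$

If $\dim H>1$, assume also

$$D_n^{q-1}\le L(1+|g_n|)\qquad\text{for all }n.\tag{8}$$

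Finally, fix any $\tau>0$ and put $Y_n^*=Y_n1\{V_n\le\tau\}$.

**THEOREM 1.** *Under these assumptions the following statements hold.*

(a) *If $\sum a_k^p<\infty$ for some $p$, then $V_n\to0$ almost surely on $\{b_nY_n^*\to0\}$.*

(b) *If $a_k\log k\to0$, then $V_n\to0$ almost surely on $\{\sup_n|Y_n^*|<\infty\}$.*

(c) *$b_nY_n\to0$ almost surely on the event that $X_n$ converges.*

*In particular, if $\sum a_k^p<\infty$ for some $p$, and $V(x)\to0$ implies $x\to\theta$, then*

$$\{X_n\to\theta\}=\{b_nY_n\to0\}\qquad\text{up to a null set.}\tag{9}$$

The proof in [6] uses nondegeneracy to bound the number of steps taken near $\theta$ with each gain. No such bound exists here. We count instead the upward crossings of a thin strip of values of $V$. A step which raises $V$ risks a reversal, and so the expected number of crossings with gain $a_k$ is only polynomial in $k$ and $1/a_k$. Without a large jump, the chance that a crossing leads to an escape is smaller than any power of $a_k$.

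PROOF OF CONVERGENCE. By (4),

$$V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+L|h|^q.\tag{10}$$

The sets $\{V\le B\}$ are bounded, and $V$ and $\nabla V$ are bounded on bounded sets.

Fix $0<\delta\le\tau/4$. If $V(x)\ge\delta$, choose $y$ on the segment from $\theta$ to $x$ with $V(y)=\delta$. Convexity gives
$$|\nabla V(x)|\ge V(x)/|x-\theta|\ge\delta/|y-\theta|.$$
Hence $|\nabla V|\ge\ell$ on $\{V\ge\delta\}$, for a constant $\ell>0$.

Take $\rho$ and $N\ge2$ corresponding to $\delta/2$ in (6) and (7). Decrease $\rho$ so that $\rho a_1L(1+v)\le v/2$ for all $v\ge\delta$. Then, when $t(n)\ge N$,

$$V(T_n)\le V_n-\rho b_n\sigma_n^q\ \text{ if }V_n>\delta,\qquad V(T_n)\le\delta\ \text{ if }V_n\le\delta.\tag{11}$$

Put $r=q/(q-1)$. The letter $C$ denotes nonrandom constants, which may depend on $\delta$ but not on $n$ or $k$. Call $n$ *active* if $n\ge N$ and $V_n>\delta$. Define

$$\kappa_n=\frac{\langle g_n,\Delta_{n-1}\rangle^+}{|g_n|\,|\Delta_{n-1}|}$$

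if $n$ is active and $\Delta_{n-1}\ne0$, and $\kappa_n=0$ otherwise.

The first lemma is a standard inequality of Paley–Zygmund type (cf. Lemma 1 of [6]). We use it for conditional distributions.

**LEMMA 1.** *If $\xi$ is real, $E\xi=0$, $E|\xi|^q\le v^q$ and $u>0$, then $P\{\xi>-u\}\ge(u/(u+v))^r$.*

PROOF. By Hölder's inequality, $u\le E[(\xi+u)1\{\xi>-u\}]\le(u+v)P\{\xi>-u\}^{1/r}$.

**LEMMA 2.** *$E\sum_n\kappa_n^r1\{t(n)\le k\}\le Ck$. In particular, $\kappa_n\to0$ almost surely on the event that $t(n)$ is bounded.*

PROOF. Suppose $\kappa_n>0$, and let $e=\Delta_{n-1}/|\Delta_{n-1}|$. By (7),
$$\langle\Delta_n,e\rangle=-D_n\kappa_n+b_n\langle Y_n,e\rangle\le b_n\big(\langle Y_n,e\rangle-\rho\sigma_n\kappa_n\big).$$
Lemma 1, with $\xi=-\langle Y_n,e\rangle$, gives
$$P_n\{t(n+1)>t(n)\}\ge\Big(\frac{\rho}{1+\rho}\Big)^r\kappa_n^r.$$
At most $k$ indices satisfy both $t(n)\le k$ and $t(n+1)>t(n)$. Summing and taking expectations proves the lemma.

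**LEMMA 3.** *Let $w_n=V_n-\min_{0\le s\le1}V(X_n+s\Delta_n)\ge0$. If $n+1$ is active, then*

$$V_{n+1}\le V_n-w_n+\kappa_{n+1}|g_{n+1}|\,|\Delta_n|.\tag{12}$$

*There is a constant $0<c<1$, with $ca_1\le\delta$, such that $P_n\{w_n\ge cb_n\}\ge c$ whenever $n$ is active.*

PROOF. Convexity gives $V_{n+1}\le V(X_n+s\Delta_n)+(1-s)\langle g_{n+1},\Delta_n\rangle$, and (12) follows.

Let $n$ be active, $e=g_n/|g_n|$, and $2c_0=(\rho/(2+\rho))^r$. By Lemma 1 and Markov's inequality, the event
$$\langle Y_n,e\rangle<\rho\sigma_n/2,\qquad |Y_n|\le\sigma_n/c_0$$
has conditional probability at least $c_0$. On it, (7) gives $\langle\Delta_n,e\rangle\le-D_n/2$ and $|\Delta_n|\le CD_n$. Take $s=\epsilon b_n/D_n$ with $0<\epsilon\le\rho$, so that $s\le1$. By (10),
$$w_n\ge\ell\epsilon b_n/2-C(\epsilon b_n)^q.$$
Since $b_n\le a_1$, this is at least $\ell\epsilon b_n/4$ for a sufficiently small constant $\epsilon$. The lemma follows.

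This value of $c$ is kept fixed below.

**LEMMA 4.** *With probability one, $V_n\le\delta$ for infinitely many $n$.*

PROOF. Choose $N'\ge N$ with $La_{N'}^{q-1}\le\rho/2$. For a constant $0<\mu<1$ to be chosen, call $n$ *regular* if it is active and either $t(n-1)\ge N'$ or $\kappa_n\le\mu$. We claim that for some $c'>0$ and all active $n$,

$$E_n\big[V_{n+1}1\{n+1\text{ is regular}\}\big]\le V_n-c'b_n.\tag{13}$$

If $t(n)\ge N'$, then (10) and (11) give
$$E_nV_{n+1}\le V(T_n)+Lb_n^q\sigma_n^q\le V_n-\rho b_n/2.$$

If $t(n)<N'$, regularity of $n+1$ implies $\kappa_{n+1}\le\mu$. In dimension one $\kappa_{n+1}$ is $0$ or $1$. The variable in (13) is then at most $V_n-w_n$, and Lemma 3 applies.

In higher dimensions, (12) and (4) bound that variable, for each $s\in[0,1]$, by
$$V(X_n+s\Delta_n)+\mu\big(|g_n|\,|\Delta_n|+L|\Delta_n|^q\big).$$
By (7), $(E_n|\Delta_n|^q)^{1/q}\le CD_n$. By (8) and $|g_n|\ge\ell$, we have $D_n^q\le C|g_n|D_n$. Thus (10) bounds the conditional expectation by
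$$V_n-s|g_n|D_n+C(s^q+\mu)|g_n|D_n,$$
with $C$ independent of $s$ and $\mu$. Choose $s>0$ and then $\mu$ so that $C(s^q+\mu)\le s/2$. Since $|g_n|D_n\ge\ell\rho b_n$, this proves (13).

Fix $m$ and $A$. Let $I_n$ indicate that $V_m\le A$ and that $m,\dots,n$ are all regular. By (13),
$$E(V_{n+1}I_{n+1})\le E(V_nI_n)-c'a_nEI_n.$$
Hence $\sum_{n\ge m} a_nEI_n<\infty$, and $EI_n$ decreases to zero. As $m$ and $A$ are arbitrary, almost surely infinitely many indices are not regular. By Lemma 2, almost surely either $t(n)\to\infty$ or $\kappa_n\to0$, so every sufficiently large active index is regular. This proves the lemma.

The following consequence corresponds to Lemma 3 of [6].

**COROLLARY.** *If $\dim H=1$, then $V_n\to0$ almost surely on the event that $t(n)$ is bounded.*

Indeed, on this event $\kappa_n=0$ eventually, so (12) gives $V_{n+1}\le\max(\delta,V_n)$ for all large $n$. Apply Lemma 4 and let $\delta\to0$.

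For $B\ge2\delta$, call $n$ a *$B$-crossing* if $\delta+cb_n<V_n\le B$ and

$$\text{for some }m\in[N,n),\quad V_m\le\delta\quad\text{and}\quad\delta<V_i\le\delta+cb_i\ \text{ for }m<i<n.\tag{14}$$

This event belongs to $\mathcal F_n$, and it implies $V_{n-1}\le2\delta$.

**LEMMA 5.** *The expected number of $B$-crossings $n$ with $t(n)=k$ is at most $C_B\,k\,a_k^{-r}$, where $C_B$ does not depend on $k$.*

PROOF. Here $C$ may depend on $B$. Put $U_n=V_n-\delta$ if (14) holds, $\delta<V_n\le B$ and $t(n)\le k$. Otherwise put $U_n=0$. We claim that

$$U_{n+1}\le U_n1\{w_n<cb_n\}+C\kappa_{n+1}1\{t(n+1)\le k\}.\tag{15}$$

We may suppose $U_{n+1}>0$. Then $n+1$ is active, and $X_n$, $X_{n+1}$ both lie in the bounded set $\{V\le B\}$. By (12),
$$U_{n+1}\le V_n-\delta-w_n+C\kappa_{n+1}.$$
By (14), either $V_n\le\delta$, or $U_n=V_n-\delta\le cb_n$. In both cases $V_n-\delta-w_n\le U_n1\{w_n<cb_n\}$. This proves (15).

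If $U_n>0$, then $n$ is active. Lemma 3 therefore gives
$$E[U_n^r1\{w_n<cb_n\}]\le(1-c)EU_n^r.$$
Let $S_M=(\sum_{n\le M}EU_n^r)^{1/r}$, which is finite. Since $U_1=0$, Minkowski's inequality, (15) and Lemma 2 yield
$$S_M\le(1-c)^{1/r}S_M+Ck^{1/r}.$$
Thus $\sum_nEU_n^r\le Ck$. Each crossing with $t(n)=k$ has $U_n>ca_k$, and the lemma follows.

The next lemma uses the truncation method of Fuk and Nagaev [5]. Put $J_i=V_{i+1}-V(T_i)$. Let $F_n(\eta)$ be the event that for some $\nu>n$,
$$V_\nu>4\delta,\qquad\text{while }\delta<V_i\le4\delta\text{ and }J_i\le\eta\text{ for }n\le i<\nu.$$

**LEMMA 6.** *There is a constant $C_1$ such that, if $k\ge N$, $\lambda\ge1$, $\eta>0$ and*

$$C_1e^{\lambda\eta}(\lambda a_k)^{q-1}\le1,\tag{16}$$

*then $P_n(F_n(\eta))\le e^{-\lambda\delta}$ on $\{t(n)=k,\ V_n\le3\delta\}$.*

PROOF. For real $x$ and $y,A\ge0$,
$$e^{\min(x+y,A)}\le e^{\min(x,A)}+e^Ay\le1+x+e^A(|x|^q+y).$$
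The second inequality follows from $e^x-1-x\le\min(x^2,|x|)$ when $x\le1$, and is immediate when $x>1$.

Suppose $t(i)\ge k$ and $\delta<V_i\le4\delta$. By (11) and (5), $\nabla V(T_i)$ and $\sigma_i$ are bounded by a constant. Take
$$x=\lambda b_i\langle\nabla V(T_i),Y_i\rangle,\qquad y=\lambda Lb_i^q|Y_i|^q,\qquad A=\lambda\eta.$$
By (10), $\lambda J_i\le x+y$. Since $b_i\le a_k$, condition (16) with $C_1=C/\rho$ gives
$$E_ie^{\lambda\min(J_i,\eta)}\le1+Ce^{\lambda\eta}(\lambda b_i)^q\le e^{\lambda\rho b_i}.$$
Consequently
$$\exp\Big\{\lambda\sum_{n\le i<j}\big(\min(J_i,\eta)-\rho b_i\big)\Big\},\qquad j\ge n,$$
stopped when $V_j$ leaves $(\delta,4\delta]$, is a nonnegative supermartingale starting from $1$. Before it stops, (11) gives $V_{i+1}-V_i\le J_i-\rho b_i$. On $F_n(\eta)$ it therefore exceeds $e^{\lambda\delta}$. The maximal inequality finishes the proof.

PROOF OF THEOREM 1. For (a) and (b), it suffices to show that $\limsup V_n\le4\delta$ almost surely on the event in question.

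*Suppose first that $t(n)$ is bounded.* By the Corollary we may assume $\dim H>1$. In both (a) and (b), the sequence $Y_n^*$ is now bounded. By (8), there is a random integer $B\ge2\delta$ such that $V_n\le2\delta$ implies $V_{n+1}\le B$. If $V_n>2\delta$ infinitely often, Lemma 4 yields infinitely many $B$-crossings. Lemma 5, applied to all integers $B$ and $k$, shows that this has probability zero.

*Suppose next that $t(n)\to\infty$.* When $t(n)\ge N$ and $V_n\le4\delta$, (10) and (11) give
$$J_n\le Cb_n|Y_n^*|+L(b_n|Y_n^*|)^q.$$
We choose constants $\lambda_k\to\infty$ and nonincreasing $\eta_k$ such that (16) holds for large $k$,

$$\sum_k k\,a_k^{-r}e^{-\lambda_k\delta}<\infty,\tag{17}$$

and, on the event in question,

$$J_n\le\min(\delta,\eta_{t(n)})\quad\text{for all large }n\text{ with }V_n\le4\delta.\tag{18}$$

For (a), put $A=(r+2p)/\delta$, $\lambda_k=A\log(1/a_k)$ and $\eta_k=(q-1)/(2A)$. The left side of (16) is $C_1(\lambda_ka_k^{1/2})^{q-1}$, which tends to zero. The series (17) is $\sum ka_k^{2p}$, which converges because $ka_k^p\le\sum_ja_j^p$. Finally, $b_nY_n^*\to0$ gives (18).

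For (b), it is enough to work on $\{\sup|Y_n^*|\le K\}$ for each integer $K$. There the bound on $J_n$ is at most $K'b_n$ for a constant $K'$. Put $\eta_k=K'a_k$ and $\lambda_k=\epsilon/a_k$, where $\epsilon>0$ satisfies $C_1e^{\epsilon K'}\epsilon^{q-1}\le1$. Then (16) and (18) hold. The terms of (17) are $O(ke^{-\epsilon\delta/(2a_k)})$, hence $O(k^{-2})$ since $a_k\log k\to0$.

By Lemmas 5 and 6 and (17), almost surely only finitely many $3\delta$-crossings $n$ are followed by the event $F_n(\eta_{t(n)})$.

If $V_n>4\delta$ infinitely often, Lemma 4 gives arbitrarily late pairs $m<\nu$ with
$$V_m\le\delta,\qquad\delta<V_i\le4\delta\ \ (m<i<\nu),\qquad V_\nu>4\delta.$$
Let $n$ be the first index after $m$ with $V_n>\delta+cb_n$. Then $V_{n-1}\le2\delta$, so (11) and (18) give $V_n\le3\delta$. Thus $n<\nu$ is a $3\delta$-crossing, and $F_n(\eta_{t(n)})$ occurs by (18). This can happen only finitely often, which proves (a) and (b).

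For (c), apply Lemma 1 to the component of $b_nY_n$ along $T_n-X_n$. It gives
$$P_n\{|\Delta_n|>D_n/2\}\ge\Big(\frac{D_n}{D_n+2a_1\sigma_n}\Big)^r.$$
If $X_n$ converges, then $\sigma_n$ is bounded and $\Delta_n\to0$. By Lévy's conditional Borel–Cantelli lemma, almost surely on this event $\sum P_n\{|\Delta_n|>\epsilon\}<\infty$ for every $\epsilon>0$. Hence $D_n\to0$, and $b_n|Y_n|\le|\Delta_n|+D_n\to0$. This completes the proof.

**3. Applications.**

*Kesten's procedure on the line.*

Let $H=\mathbb R$. The conditions (6), (7), (8) and (10) of [6] require nonnegative $\alpha_n,\beta_n,\gamma_n$, depending on the past, with

$$|T_n-\theta|\le\begin{cases}(1+\beta_n)|X_n-\theta|-\gamma_n&\text{if }(T_n-\theta)(X_n-\theta)>0,\\ \alpha_n&\text{otherwise.}\end{cases}\tag{19}$$

Here $\alpha_n\to0$ uniformly as $t(n)\to\infty$, and $\beta_n|X_n-\theta|/b_n\to0$ uniformly as $n\to\infty$. For each $d>0$, the ratio $\gamma_n/b_n$ is bounded below by a positive constant when $|X_n-\theta|\ge d$. Put $\pi_n=P_n\{t(n+1)>t(n)\}$.

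**THEOREM 2.** *Assume these conditions and (1)–(3). Let $E_nY_n=0$ and $E_n|Y_n|^q\le\sigma^q$ for constants $q>1$ and $\sigma$.*

(a) *If $\sum a_k^p<\infty$ for some $p$, then (9) holds.*

(b) *If $a_k\log k\to0$, and $|Y_n|\le K$ whenever $X_n$ lies in some fixed neighborhood of $\theta$, then $X_n\to\theta$ with probability one.*

(c) *The conclusion of* (b) *also holds if $\sum a_k^p<\infty$ and, for constants $K$ and $n_0$,*

$$E_n\big[|Y_n|^p1\{|Y_n|>K\}\big]\le K\big(\pi_n+1\{X_n=\theta\}\big)\tag{20}$$

*whenever $n\ge n_0$ and $X_n$ lies in some fixed neighborhood of $\theta$.*

PROOF. We may take $\theta=0$, $q\le2$ and $\sigma_n=\sigma\ge1$. Let $V(x)=|x|^q$; then (4) and (5) hold. Given $\delta=d^q$, let $\rho_0>0$ be a lower bound for $\gamma_n/b_n$ on $|X_n|\ge d/2$. Choose $N$ so that $\alpha_n\le d$ for $t(n)\ge N$, and $\beta_n|X_n|\le\frac12\min(\rho_0b_n,d)$ for $n\ge N$.

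Let $n\ge N$. If $T_nX_n>0$ and $|X_n|\ge d/2$, then $|T_n|\le|X_n|-\rho_0b_n/2$, and so
$$V(T_n)\le V_n-(d/2)^{q-1}\rho_0b_n/2.$$
In all other cases, $|T_n|\le d$ once $t(n)\ge N$. This proves (6). If $|X_n|\ge d$, then $T_n-X_n$ points toward zero and has length at least $\min(\rho_0b_n/2,d)$. Since $b_n\le a_1$, this proves (7). Parts (a) and (b) now follow from Theorem 1.

For (c), the process is strictly monotone while $t(n)$ is constant. For each $k$, it therefore visits $\theta$ at most once while $t(n)=k$. Also $E\sum_n\pi_n1\{t(n)=k\}\le1$. For small $\tau$, (20) gives
$$E\sum_{n\ge n_0}b_n^p|Y_n^*|^p1\{|Y_n|>K\}\le2K\sum a_k^p<\infty.$$
If $t(n)\to\infty$, then $b_nY_n^*\to0$. If $t(n)$ is bounded, then $Y_n^*$ is bounded. Theorem 1 applies in either case.

Kesten's nondegeneracy condition [6, (13)] bounds $\pi_n$ away from zero for large $n$ and $X_n\ne\theta$ near $\theta$. His Theorem 1 is therefore contained in part (c) with $p=q=2$, and his condition (9) on $\sum\beta_n$ is not needed. His Theorems 2 and 3 are deduced from (19), so the same improvement applies to them.

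The next three examples show the limits of Theorem 2. In each, $\theta=0$ and $T_n=(1-b_n)X_n$. The $\varepsilon_n$ are independent symmetric signs.

EXAMPLE 1. *No tail bound can replace boundedness in* (b). This is a simplified form of the example in [6]. Let $a_1<1$ and let $X_1$ have a density. When $t(n)=k$, let $Y_n=\pm1/a_k$ with conditional probability $u_k>0$ each, and $Y_n=0$ otherwise. By taking the $u_k$ small, we can make $P_n\{|Y_n|>y\}\le\psi(y)$ for any prescribed positive nonincreasing $\psi$.

Almost surely $X_n\ne0$, since $X_n$ is one of finitely many nonconstant affine functions of $X_1$. If $Y_n=0$ eventually, then $X_n$ is eventually strictly monotone and $t(n)$ is bounded. The conditional Borel–Cantelli lemma excludes this. Thus $|b_nY_n|=1$ infinitely often, and $P\{X_n\to0\}=0$.

EXAMPLE 2. *Part* (b) *fails for every sequence (3) with $\limsup a_k\log k>0$.* Take $Y_n=\varepsilon_n$. For some $\epsilon>0$, infinitely many $k$ satisfy $a_k\log k\ge\epsilon$. The probability that $(k/2,k]$ contains a run of $\lceil\log k\rceil$ plus signs tends to one, because $\log2<1$. Almost surely such runs occur for infinitely many of these $k$. If $|X_n|\le\frac12$ during such a run, then $X_n$ increases over it by at least $\epsilon/2$, since $b_n\ge a_k$. Hence $P\{X_n\to0\}=0$.

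EXAMPLE 3. *Part* (a) *fails for every sequence (3) with $\sum a_k^p=\infty$ for all $p$.* For each $j$, the sequence $ka_k^{2j}$ is unbounded, since otherwise $\sum a_k^{4j}<\infty$. Choose $k_j>2k_{j-1}$ with
$$a_{k_j}\le1,\qquad\lfloor k_j/(2j)\rfloor\,(a_{k_j}^2/2)^j\ge j.$$
For $n\in(k_j/2,k_j]$, let $\chi_n$ be indicators with mean $a_{k_j}^2$, independent of each other and of the signs. Put
$$Y_n=\varepsilon_n\big(1+\chi_n/(jb_n)\big).$$
For other $n$ put $Y_n=\varepsilon_n$. Then $E_nY_n=0$ and $E_nY_n^2\le4$.

With probability at least $1-e^{-j}$, the $j$th block contains $j$ consecutive indices with $\varepsilon_n=\chi_n=1$. If $|X_n|\le1$ there, each of these steps is at least $1/j$. Hence $P\{X_n\to0\}=0$. The Corollary now gives $t(n)\to\infty$, and therefore $b_nY_n\to0$, with probability one.

*The stochastic gradient procedure.*

**THEOREM 3.** *Let $f$ be convex on $H$, with a Lipschitz gradient and a minimum at $\theta$. Suppose that $f(x)\to f(\theta)$ implies $x\to\theta$ (in finite dimensions, that the minimizer is unique). Let $X_{n+1}=X_n-b_nG_n$, with $b_n=a_{t(n)}$ as in (2) and (3), where $G_n$ is $\mathcal F_{n+1}$-measurable and*

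$$E_nG_n=\nabla f(X_n),\qquad E_n|G_n|^2\le K(1+|\nabla f(X_n)|^2).\tag{21}$$

(a) *If $\sum a_k^p<\infty$ for some $p$, then $\{X_n\to\theta\}=\{X_{n+1}-X_n\to0\}$ up to a null set.*

(b) *If $a_k\log k\to0$, and $|G_n|\le K$ whenever $X_n$ lies in some fixed neighborhood of $\theta$, then $X_n\to\theta$ with probability one.*

(c) *Let $\sum a_k^p<\infty$ for some $p$. Suppose also that $G_n=G(X_n,\xi_n)$, where the $\xi_n$ are identically distributed, $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. Assume that $|G(x,\xi)-G(\theta,\xi)|\le K|x-\theta|$ and that $Z=G(\theta,\xi_1)$ has mean zero. Then $P\{X_n\to\theta\}$ equals one if*

$$\sum_kP\{a_k|Z|>\epsilon\}<\infty\quad\text{for every }\epsilon>0,\tag{22}$$

*and equals zero otherwise.*

PROOF. Take $K\ge1$, $q=2$, $V=f-f(\theta)$, $T_n=X_n-b_ng_n$, $Y_n=g_n-G_n$ and $\sigma_n^2=K(1+|g_n|^2)$. Since $V$ has a positive infimum on $|x-\theta|=1$, convexity gives $V(x)\to\infty$ as $|x|\to\infty$.

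By (10), $|g_n|^2\le4LV_n$, and $V(T_n)\le V_n-b_n|g_n|^2/2$ once $b_n\le1/(2L)$. Moreover, $|g_n|/\sigma_n$ is bounded away from zero on $V_n\ge\delta$. Thus (4)–(8) hold after enlarging $L$, and (b) follows. If $\Delta_n\to0$, then either $t(n)\to\infty$ and $b_nY_n^*\to0$, or $t(n)$ and $Y_n^*$ are bounded. This gives (a).

For (c), put $Z_n=G(\theta,\xi_n)$. If $X_n\to\theta$, then
$$a_n|Z_n|\le b_n|Z_n|\le|\Delta_n|+a_1K|X_n-\theta|\to0.$$
When (22) fails, this has probability zero by the Borel–Cantelli lemma.

Assume (22). If $Z=0$ almost surely, (b) applies. Otherwise $\langle Z_1,Z_2\rangle$ is positive with positive probability, since both vectors can fall near the same nonzero point of their support. Its mean is zero. Hence there are $R,u>0$ such that
$$A_n=\{|Z_n|\le R,\ |Z_{n+1}|\le R,\ \langle Z_n,Z_{n+1}\rangle\le-u\}$$
has probability $\zeta>0$. In particular, $P\{u/R\le|Z|\le R\}\ge\zeta$.

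We first show that $t(n)\to\infty$. Fix $k$. For sufficiently small $\delta$ and large $B$, the conditions $n\ge N$, $t(n)=k$, $V_n\le\delta$ and $u/R\le|Z_n|\le R$ imply $2\delta<V_{n+1}\le B$, because $X_{n+1}$ is close to $\theta-a_kZ_n$. They therefore make $n+1$ a $B$-crossing. If $t(n)=k$ eventually, Lemma 4 and the conditional Borel–Cantelli lemma give infinitely many such crossings. By Lemma 5, this has probability zero.

Next choose $\tau$ small and $k_0$ large. If $V_n\le\tau$, $t(n)\ge k_0$ and $A_n$ occurs, then $X_n$ and $X_{n+1}$ are so close to $\theta$ that $\langle G_n,G_{n+1}\rangle<0$. Thus $t(n+2)>t(n)$, and this can happen for at most two indices with any given value of $t(n)$. As $A_n$ is independent of $\mathcal F_n$,
$$\sum_nP\{t(n)=k,\ V_n\le\tau\}\le2/\zeta\qquad(k\ge k_0).$$
It follows that
$$\sum_nP\{t(n)\ge k_0,\ V_n\le\tau,\ b_n|Z_n|>\epsilon\}\le\frac2\zeta\sum_kP\{a_k|Z|>\epsilon\}<\infty.$$
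Since $Y_n+Z_n$ is bounded when $V_n\le\tau$, we have $b_nY_n^*\to0$ almost surely. Theorem 1(a) completes the proof.

Kushner and Gavin [7] extended Kesten's method to several dimensions through successive one-dimensional searches. Delyon and Juditsky [3] proved convergence and asymptotic normality for the inner product rule. Plakhov and Cruz [10] and Cruz [2] treated more general counters. The multidimensional theorem of [2] assumes square summable gains, a sufficiently small initial gain, and independent identically distributed additive errors whose support contains a ball about zero. Theorem 3 needs none of these assumptions.

The papers [2] and [3] also admit fields which are not gradients, and Theorem 1 does not cover those. For such fields Theorem 1(b) is false, however small the gains.

EXAMPLE 4. Identify the plane with $\mathbb C$. Let $V(x)=|x|^2$, $a_1\le1/17$, $X_1=1$, and
$$X_{n+1}=\big(1-h_n(1+4i)\big)X_n.$$
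If $|X_n|>b_n$, put $h_n=b_n$. Otherwise let $h_n=\frac14$ with conditional probability $3b_n$, and $h_n=b_n/(4-12b_n)$ with the remaining probability. Then $E_nh_n=b_n$, so $T_n=X_n-b_n(1+4i)X_n$ and $|Y_n|\le2$. Since $V(T_n)\le(1-b_n)V_n$, all assumptions of Theorem 1 except (7) hold.

The ratio $\Delta_{n+1}/\Delta_n$ has positive real part, so $b_n=a_2$ for all $n\ge2$. While $|X_n|\le a_2$, the process $\log|X_n|$ is a random walk. Since $\log(1-h)\ge-2h$ for $0\le h\le\frac12$, its mean step is at least
$$3a_2\log\tfrac54-a_2/2>0.$$
Thus $|X_n|>a_2$ infinitely often, with probability one.

REMARK. For $a_k=k^{-1/p}$, $p\ge1$, condition (22) says that $E|Z|^p<\infty$. For nonrandom gains, this criterion was obtained on the line by Li [8]. Sufficiency of $\sum a_k^p<\infty$ under a $p$th moment bound is proved in [9], which also uses Lyapunov functions like $|x-\theta|^q$ for errors of infinite variance. The condition $a_k\log k\to0$ for bounded errors is classical (see [1]). These results do not apply directly to (1), where a gain may be kept for an arbitrarily long time. Lemma 5 removes that obstacle.
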